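# The Strength of Symmetric Nogoods in Planning over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver that unrolls a transition model can reuse a nogood by shifting its time indices. We study this rule as a means of proving that no plan exists, with the horizon written in binary. Every cutting planes refutation with shifts translates, with polynomial overhead, into the quantified propositional calculus **G**. Conversely, a **G**-proof that a clausal model has no plan translates into a polynomial-size *resolution* refutation with shifts, once the model is slowed down exponentially and run beside a clock with polynomially many bits. The clock depends only on a size bound and does not help cutting planes without shifts. We deduce that some planning problems with binarized neural networks have short refutations with shifts, but no invariants with small circuits unless PSPACE ⊆ P/poly. For explicitly unrolled models, we show that a completed refutation with shifts can be certified in VeriPB in length nearly linear in the model and the refutation.

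**Keywords:** automated planning · binarized neural networks · symmetry · cutting planes reasoning · proof complexity · proof logging

## 1 Introduction

A fixed-horizon planning problem can be solved by writing one copy of its transition constraints for each of $H$ time steps. Since the copies are identical, a nogood derived from them alone stays valid when it is shifted in time. Shtrichman [20] used this in bounded model checking. Say, Devriendt, Nordström and Stuckey [19] brought it to pseudo-Boolean planning with learned binarized neural networks (BNNs). They measured speed-ups of up to three orders of magnitude, and left a closer analysis for future work.

The rule may look like a mere convenience, because it can be eliminated at the cost of a factor $H+1$. However, plans can be exponentially long. In this paper we ask which arguments the rule can express in size polynomial in $\log H$.

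Our answer uses the calculus **G** of Krajíček and Pudlák [13], whose lines are quantified Boolean formulas (QBFs). It is the standard propositional system for reasoning with PSPACE concepts. It simulates extended resolution, and VeriPB with linear orders is equivalent to its first level $\mathbf G_1$ [11].

We show that **G** simulates cutting planes with shifts on every model. Our main result is a converse up to padding. We run a clausal model in slow motion beside a deterministic clock that never reads the state, and add variables comparing state bits with clock bits. Without shifts this padding is useless, even if the values of the clock are supplied for free. With shifts, resolution simulates **G**, using no extension rule and no quantifiers. The padded horizon is exponential, and the result concerns the size of proofs rather than the search for them.

We then turn to certification. In the binary-horizon setting, shifts cannot be replaced by invariants given as small circuits unless PSPACE ⊆ P/poly. When the model is unrolled explicitly, one application of VeriPB's dominance rule certifies all shifts of a refutation together, which avoids the factor $H+1$. The same method handles general symmetric learning. For completed refutations, this answers a question of Bogaerts et al. [2].

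In Section 2 we define the models and proof systems, and in Section 3 we present the clock. In Sections 4 and 5 we prove the two simulations. Section 6 treats invariants and Section 7 treats VeriPB. In Section 8 we discuss related and future work.

## 2 Planning with Symmetric Nogoods

### 2.1 Problem Definition

A *model* is a tuple $\Sigma=\langle v,I,T,F,H\rangle$. Here $v=(v_1,\dots,v_n)$ is a vector of 0–1 variables called a *frame*, $I$ and $F$ are sets of linear constraints on one frame, $T$ is a set of linear constraints on two frames, and $H\ge1$ is written in binary. The *unrolling* of $\Sigma$ consists of
$$I(v(0)),\qquad T(v(t),v(t+1))\ \text{ for }0\le t<H,\qquad F(v(H)).$$
Its solutions are the *plans*. The model is *clausal* if $T$ consists of clauses and $I,F$ consist of literals. We write $|\Sigma|$ for its size in bits.

The 0–1 integer program of a BNN planning problem [19], without its objective, is a model. A frame holds the state, action and neuron variables of one step. The set $T$ contains the global constraints and the links between the network and the states and actions. For each neuron with $W$ inputs, bias $B$ and output $Z$, it also contains
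$$(B-W)(1-Z)\ \le\ In\ \le\ (B+W+1)Z-1,\tag{1}$$
where $In=B+\sum_i w_i(2Z_i-1)$ and all $w_i\in\{-1,1\}$. Encoding every step in CNF in the same way, with one variable for the goal, gives a clausal model.

### 2.2 Refutations with Shifts

We consider resolution with weakening, cutting planes [4] and, for clausal models, Frege systems. Each line of a *refutation with shifts* is either *anchored* or has a *window* $[l,u]\subseteq[0,H]$.

- The constraints from $I$ and $F$ are anchored. So is every line with an anchored premise.
- A constraint of $T(v(t),v(t+1))$ has window $[t,t+1]$.
- Any other line obtained by an ordinary axiom or rule has the least window containing the windows of its premises and the times it mentions.
- The *shift rule* takes a line with window $[l,u]$ and adds an integer $\Delta$ to all its times and to its window. It requires $[l+\Delta,u+\Delta]\subseteq[0,H]$.

Windows play the role of the marker literals in [19]. *Size* is measured in bits, with times, window endpoints and coefficients in binary. Unused constraints of the unrolling are not counted.

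*Example 1.* Suppose that $T$ says that $v_1$ stays true once it is true. Shifting $\neg v_1(0)\vee v_1(2^i)$ by $2^i$ and resolving gives $\neg v_1(0)\vee v_1(2^{i+1})$. We call this *doubling*. □

Shifts can be eliminated by deriving each unanchored line in all its admissible positions. This multiplies the number of lines by at most $H+1$, so a superpolynomial gain requires a superpolynomial horizon.

The next lemma carries our constructions over to the setting of [19].

**Lemma 1.** *From a clausal model $\Sigma$ one can compute in polynomial time a BNN planning problem of horizon $H+1$ whose plans correspond to those of $\Sigma$. Its state after $t+1$ steps consists of two copies of frame $t$ and two constant bits. A resolution refutation of $\Sigma$ with shifts gives, with polynomial overhead, a cutting planes refutation with shifts of its 0–1 program.*

*Proof.* The action is a frame $a$. The state is a frame $s$ and a flag $d$, all initially zero. As in [19], every variable has a twin, and global constraints force twins to be equal. The other global constraints are $d\vee I(a)$ and $\neg d\vee T(s,a)$, clause by clause. The goal is $F(s)$.

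The network has no hidden layer and zero biases. The outputs for $s_i$ and its twin have weights $(1,1)$ on $a_i$ and its twin, and weights $(1,-1)$ on every other pair. The outputs for $d$ and its twin have weights $(1,-1)$ on all pairs.

Adding the twin equations to (1) turns $In$ into $4a_i-2$ or $0$. Division then gives $s_i(t+1)=a_i(t)$ and $d(t+1)=1$. Hence $T(a(t),a(t+1))$ has a short derivation with window $[t,t+2]$, while $I(a(0))$ and $F(a(H))$ have short anchored derivations. We copy the refutation. A window $[l,u]$ grows to at most $[l,u+1]$, so all shifts remain admissible. □

### 2.3 The Calculus G

The system **G** is the dag-like sequent calculus with cut for QBFs. Free and bound variables come from disjoint sets. Besides the propositional rules it has
$$\frac{A[B/x],\Gamma\longrightarrow\Delta}{\forall xA,\Gamma\longrightarrow\Delta}\qquad\qquad\frac{\Gamma\longrightarrow\Delta,A[a/x]}{\Gamma\longrightarrow\Delta,\forall xA}$$
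and their duals for $\exists$. Here $B$ has no free occurrence of a bound variable, and the free variable $a$ does not occur in the conclusion. We use the standard facts that **G** simulates extended Frege and allows formulas to be substituted for free variables [13].

We also need definitions with parameters. The following lemma is the basis of Skelley's simulation [21] of the Boolean programs of Cook and Soltys [3].

**Lemma 2.** *Let $f_j(u):=B_j(u)$ be a sequence of definitions, where each $B_j$ is a QBF that may call earlier functions. In polynomial time one can construct QBFs for the $f_j$ and* **G***-proofs of their defining equivalences.*

*Proof.* Replace each quantifier by two calls to a new function, and pad all argument lists to one length. The $j$-th definition then has the form $f_j(u)=\alpha(u,y_1,\dots,y_r)$, where $y_a=f_{k_a}(\beta_a(u,y_1,\dots,y_{a-1}))$, all $k_a<j$, and $\alpha,\beta_a$ are propositional.

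Let $\Theta_0(k,u,y)$ be $\neg y$. Let $\Theta_j(k,u,y)$ say that there are $y_0,\dots,y_r$ such that:

- $y=\alpha(u,y_1,\dots,y_r)$ if $k=j$, and $y=y_0$ otherwise;
- every triple equal to $(k,u,y_0)$ or to some $(k_a,\beta_a,y_a)$ satisfies $\Theta_{j-1}$.

This uses $\Theta_{j-1}$ only once, so the size is polynomial. For $j=1,2,\dots$ we prove in **G** that $\Theta_j$ determines exactly one $y$ for each $(k,u)$, agrees with $\Theta_{j-1}$ when $k\ne j$, and satisfies the $j$-th equation. Each stage uses polynomially many instances of existence and uniqueness at the preceding stage. Finally, $f_k(u)$ is the last formula $\Theta_j(k,u,1)$. □

From the binary expansion of $H$, fix a chain of $O(\log H+1)$ integers from $1$ to $H$ in which every $h>1$ is a sum $h'+h''$ of earlier terms. Following Savitch [18], define
$$R_1(u,w):=T(u,w),\qquad R_h(u,w):=\exists z\,\big(R_{h'}(u,z)\wedge R_{h''}(z,w)\big).$$
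Let $\mathrm{NoPlan}(\Sigma)$ be the sequent $I(u),R_H(u,w),F(w)\longrightarrow$, written using Lemma 2. It is valid exactly when $\Sigma$ has no plan.

## 3 The Clocked Model

Given a clausal model $\Sigma$ and an integer $m\ge2$, we construct a clausal model $\Sigma_m$. Its clock evaluates, one after another, all quantified circuits with $m$ gates on all inputs $p\in\{0,1\}^m$.

A *program* gives each gate $j\le m$ one of the instructions $0$, $\mathrm{VAR}(i)$, $\mathrm{NAND}(k,k')$ and $\mathrm{ALL}(i,k)$, where $i\le m$ and $k,k'<j$. These stand for a constant, the variable $p_i$, a negated conjunction, and $\forall p_i$ applied to gate $k$. The free variables of a gate are defined as for formulas.

*Decision Variables.* A frame of $\Sigma_m$ contains:

- the frame $v$ of $\Sigma$;
- a counter $c_1,\dots,c_K$, least significant bit first;
- for each gate $j$, an argument $y_j\in\{0,1\}^m$, a value $g_j$ and a latch $r_j$;
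- a *comparator* $e_{a,i}$ for each $a\le n$ and $i\le m$.

The first $m$ counter bits are *loop bits*. The next $m$ are the *pointer bits* $p_i=c_{m+i}$. They are followed by $m$ fields of $O(\log m)$ bits, the $j$-th encoding the current instruction of gate $j$, and by two top bits. Unused codes mean $0$. Thus $3m+2\le K=O(m\log m)$.

*Constraints.* Primes denote the next frame.

1. The counter satisfies $c'=c+1 \bmod 2^K$.
2. We have $y_m=p$. For $j\ge2$ we have $y_{j-1}=y_j$, except that bit $i$ is negated when gate $j$ is $\mathrm{ALL}(i,k)$ and $c_j=0$.
3. According to its instruction, $g_j$ equals $0$, $y_{j,i}$, $\neg(g_k\wedge g_{k'})$ or $g_k\wedge r_j$.
4. If $c_j=1$, then $r'_j=r_j$. If $c_j=0$, then $r'_j=g_k$ when gate $j$ is $\mathrm{ALL}(i,k)$, and $r'_j=0$ otherwise.
5. If some counter bit is $0$, then $v'=v$. If all are $1$, then $T(v,v')$ holds.
6. We have $e_{a,i}=1$ exactly when $v_a=p_i$.

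These are written as polynomially many clauses by listing the cases. For the counter, the clauses say that $c_l$ is kept if some lower bit is $0$ and negated if all lower bits are $1$. Constraints 2, 3 and 6 are imposed on both frames of a step.

The initial constraints are $I(v)$, $c=0$ and $r=0$. The goal is $F(v)$, and the horizon is $H_m=(H+1)2^K-1$.

A quantifier gate $j$ works in blocks of $2^j$ steps. The first half of a block evaluates gate $k$ with $p_i$ negated, and the latch keeps the result during the second half.

The *clock variables* $c,y,g,r$ have a unique run, which depends only on $m$. So the plans of $\Sigma_m$ correspond to the plans of $\Sigma$, with each frame repeated $2^K$ times.

**Proposition 1.** *A resolution or cutting planes refutation of $\Sigma_m$ without shifts gives one of $\Sigma$ with polynomial overhead. This remains true if the values of all clock variables at all times are added as axioms.*

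*Proof.* Substitute these values for the clock variables, $v(\lfloor t/2^K\rfloor)$ for $v(t)$, and the resulting literal for each comparator. Every axiom becomes trivial or becomes a constraint of the unrolling of $\Sigma$. Both systems are closed under such substitutions. □

## 4 From G to Symmetric Nogoods

**Theorem 1.** *There is a polynomial $q$ with the following property. Let $\Sigma$ be clausal, and let $\mathrm{NoPlan}(\Sigma)$ have a* **G***-proof of size $S$. For every $m\ge q(|\Sigma|+S)$, the model $\Sigma_m$ has a resolution refutation with shifts of size $m^{O(1)}$, computable in time $m^{O(1)}$.*

The idea is that changing a pointer bit amounts to moving in time by a fixed distance. An unanchored clause therefore speaks about all inputs $p$ at once, and shifting it performs universal generalization.

To derive a statement *under a hypothesis*, which is a conjunction of literals, means to derive its clauses with the negated hypothesis added. A derivation is *short* if it is unanchored and has size polynomial in $m+|\Sigma|$. We freely chain equalities, follow unit propagation, and split on a constant number of variables. Each statement about a time $t$ is derived once and moved to other times by shifting. We check at the end that all windows fit.

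### 4.1 Moving in Time

Under a hypothesis fixing $c_i(t)$, write $t\oplus i$ for $t+2^{i-1}$ if $c_i(t)=0$, and for $t-2^{i-1}$ otherwise.

**Lemma 3.** *The following have short derivations whose windows lie between the two times involved.*

*(a) The counters at $t$ and $t\oplus i$ differ exactly in bit $i$. The counters at $t$ and $t+h2^K$ agree for $1\le h\le H$.*

*(b) $v(t\oplus i)=v(t)$.*

*(c) $r_j(t\oplus i)=r_j(t)$, for $i<j$ and under the hypothesis $c_j(t)=1$.*

*Proof.* Let $J_i$ state that $c_l(t+2^{i-1})$ equals $c_l(t)$ for $l<i$, and that for $l\ge i$ the two differ exactly when $c_i(t),\dots,c_{l-1}(t)$ are all $1$. We write it in clauses as for constraint 1, which is $J_1$.

Each clause of $J_{i+1}$ follows from two consecutive copies of $J_i$ by splitting on $c_i(t)$ and propagating. Indeed, bit $i$ is negated twice, and exactly one of the two jumps sends a carry to the higher bits. For $i>K$ we simply chain equalities. Part (a) follows, using the binary expansion of $h$.

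For (b), we derive
$$c_l(t)=0\ \to\ v(t+2^{i-1})=v(t)\qquad(i\le l)$$
by induction on $i$. The case $i=1$ is constraint 5. Suppose $i+1\le l$, and let $s=t+2^{i-1}$. The statement for $(i,l)$ gives $v(s)=v(t)$. If $c_i(t)=0$, then $c_l(s)=0$ and we apply the statement for $(i,l)$ at $s$. Otherwise $c_i(s)=0$ and we apply the statement for $(i,i)$ at $s$. Taking $l=i$ proves (b) for forward moves, and shifting back proves it for backward moves.

For (c), use the same induction with $l<j$ and the additional hypothesis $c_j(t)=1$. This hypothesis persists at $s$, because $c_l(t)=0$ stops the carry. □

Fix a program $P$. Let $N(t)$ be the hypothesis that at time $t$ all loop bits are $1$, the fields hold $P$, and $(c_{K-1},c_K)=(1,0)$. It leaves the pointer bits open. Write $t^i=t\oplus(m+i)$ for the time with $p_i$ negated.

**Lemma 4.** *Under $N(t)$, and under either value of $p_i(t)$, the following have short derivations.*

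*(a) $g_j(t)=g_k(t)\wedge g_k(t^i)$ if gate $j$ is $\mathrm{ALL}(i,k)$.*

*(b) $g_k(t^i)=g_k(t)$ if $p_i$ is not free in gate $k$.*

*(c) $g_k(t+h2^K)=g_k(t)$ for $1\le h\le H$.*

*Proof.* Suppose that the fields at $t$ hold $P$, that gate $j$ is $\mathrm{ALL}(i,k)$, and that $c_1(t)=\dots=c_j(t)=1$. We first derive
$$r_j(t)=g_k(t-2^{j-1}).\tag{2}$$
Clearing bits $1,\dots,j-1$ one at a time leads to time $t-2^{j-1}+1$, and preserves $r_j$ by Lemma 3(c). The preceding time is $t\oplus j$. There the fields hold $P$ and $c_j=0$, so constraint 4 gives (2).

Next we compare two evaluations. Let $j\le m$, let $D$ be an integer, and let $E(t)$ be a hypothesis on counter bits above $j$ that fixes the fields to $P$. Suppose that under $E(t)$ we have derived that the fields, the bits $c_1,\dots,c_j$ and the vector $y_j$ agree at $t$ and $t+D$. We claim that for every $k\le j$ we can derive
$$E(t)\wedge c_1(t)\wedge\dots\wedge c_k(t)\ \to\ g_k(t)=g_k(t+D).\tag{3}$$
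Constraint 2 first gives agreement of all $y_k$ with $k\le j$. We then use induction on $k$. Constant, variable and NAND gates are immediate. If gate $k$ is $\mathrm{ALL}(i',k')$, the values $g_{k'}$ agree by induction. By (2), the two latches equal $g_{k'}(s)$ and $g_{k'}(s+D)$, where $s=t\oplus k$. The hypothesis of (3) for $k'$ holds at $s$, so a shifted copy of (3) shows that the latches agree. This proves the claim.

Part (c) is the case $j=m$ and $D=h2^K$.

For (a), put $s=t\oplus j$ and $D=t^i-s$. Let $E(s)$ fix the fields to $P$, fix $p_i$ to its assumed value, and say that $c_j=0$ and $c_{j+1}=\dots=c_m=1$. Under $E(s)$, adding $D$ negates exactly $c_j$ and $p_i$. Both $y_{j-1}(s)$ and $y_{j-1}(s+D)$ then equal $p(s)$ with bit $i$ negated. The claim, with $j-1$ in place of $j$, gives $g_k(s)=g_k(t^i)$. Together with (2) and constraint 3, this is (a).

Part (b) is an induction on $k$, in which only quantifier gates need an argument. For $\mathrm{ALL}(i,k')$, apply (a) at $t$ and $t^i$, and use $(t^i)^i=t$. For $\mathrm{ALL}(i',k')$ with $i'\ne i$, split on $p_{i'}(t)$ and apply (a) at $t$ and $t^i$. Then apply the induction hypothesis at $t$ and $t^{i'}$, using $(t^i)^{i'}=(t^{i'})^i$. □

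### 4.2 Reasoning with Quantifiers

Let $t_0<2^K$ be the number whose bits satisfy $N$ and have $p=0$. An *atom* is one of the symbols $p_i$, $g_j$, $v_a^\tau$ and $e_{a,i}^\tau$, where $0\le\tau\le H$. The first two kinds are read at time $t_0$, and the others at time $t_0+\tau2^K$. The variable $p_i$ is *free* in itself, in every $e^\tau_{a,i}$, and in the gates in which it is free.

A clause over atoms is a *fact* if we have an unanchored derivation of it under $N(t_0)$.

**Lemma 5.** *Each of the following operations on facts has polynomial cost.*

1. *Introduce a defining clause of a constant, variable or NAND gate or of a comparator, or the clause $\neg g_j\vee g_k$ for a gate $j=\mathrm{ALL}(i,k)$. Apply resolution or weakening.*
2. *(Elimination.) From $\Gamma\vee p_i$ or $\Gamma\vee\neg p_i$ infer $\Gamma$, if $p_i$ is not free in $\Gamma$.*
3. *(Generalization.) From $\Gamma\vee g_k$ infer $\Gamma\vee g_j$, if gate $j$ is $\mathrm{ALL}(i,k)$ and $p_i$ is not free in $\Gamma$.*
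4. *Introduce a clause of $T(v^0,v^1)$.*
5. *Add $h\ge1$ to all superscripts, if this keeps the superscripts of the whole derivation of the fact at most $H$.*

*Proof.* Operation 1 follows from constraints 2, 3 and 6 and the periodicity of the counter.

An atom in which $p_i$ is not free provably keeps its value when $t_0$ is replaced by $t_0^i$. For gates this is Lemma 4(b). For the other atoms it follows from Lemma 3(a,b) and constraint 6. Moreover, $N(t_0)$ implies $N(t_0^i)$.

For elimination, let the premise be $\Gamma\vee\ell$. Assume that $\ell$ holds at $t_0$, and shift the premise to $t_0^i$. There $\ell$ is false, so $\Gamma$ holds there and hence at $t_0$. This gives $\Gamma\vee\neg\ell$, which we resolve with the premise.

For generalization, split on $p_i(t_0)$. In each case, shifting the premise gives $\Gamma\vee g_k(t_0^i)$. The premise and Lemma 4(a) now give $\Gamma\vee g_j$.

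For operation 4, first assume $p=0$, so that the entire counter is fixed. Set its zero bits one at a time, which leads to time $2^K-1$. Take one step, and then set the bits of $t_0$ one at a time, which leads to $t_0+2^K$. By Lemma 3(b) and constraint 5, each clause $C$ of $T$ gives the fact $C(v^0,v^1)\vee p_1\vee\dots\vee p_m$. Eliminate the pointer bits.

For operation 5, shift by $h2^K$. Then move the hypothesis $N$, the pointer bits and the gates back to $t_0$, using Lemmas 3(a) and 4(c). □

**Lemma 6.** *Given a* **G***-proof, identify its free and bound variables with pointer bits. Let $P$ contain a gate for each of its subformulas, with $\exists$ written as $\neg\forall\neg$. Then the clause $\neg A_1\vee\dots\vee\neg A_a\vee B_1\vee\dots\vee B_b$ of each sequent $A_1,\dots,A_a\longrightarrow B_1,\dots,B_b$ is obtained as a fact by polynomially many operations 1–3.*

*Proof.* We identify formulas with their gates. Operation 1 simulates the propositional rules. For a substitution $A[B/x]$ made in a quantifier rule, and for $\beta\in\{0,1\}$, we obtain
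$$(x=\beta)\wedge(B=\beta)\ \to\ (A\leftrightarrow A[B/x])\tag{4}$$
by induction on $A$. If $x$ is not free in $A$ there is nothing to prove, and variables and connectives are immediate. Let $A=\forall zA'$ with $z\ne x$. Combining $A\to A'$ with the induction hypothesis gives $A\to A'[B/x]$ under the hypothesis of (4). The variable $z$ is not free in $x$, $B$ or $A$, so generalization applies. The converse implication is symmetric.

For the left $\forall$ rule we have a fact $\Gamma\vee\neg A[B/x]$. With (4) and $\forall xA\to A$, it gives
$$\Gamma\vee\neg\forall xA\vee(x\ne\beta)\vee(B\ne\beta).$$
Eliminate $x$ for both values of $\beta$, and resolve on $B$.

For the right rule we have $\Gamma\vee A[a/x]$, and hence $\Gamma\vee A\vee(x\ne\beta)\vee(a\ne\beta)$. Eliminate $a$, resolve on $x$, and generalize. The rules for $\exists$ follow by duality. □

*Proof of Theorem 1.* Take three disjoint tuples of $n$ free variables. For every way of naming them $u,z,w$, extend the given proof, by Lemma 2, with proofs of
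$$T(u,w)\longrightarrow R_1(u,w),\qquad R_{h'}(u,z),\,R_{h''}(z,w)\longrightarrow R_h(u,w).$$
Choose $q$ so that $m$ gates and variables suffice for Lemma 6. All these sequents, and $\mathrm{NoPlan}(\Sigma)$, then give facts.

Write $[u=v^\tau]$ for the conjunction of the $n$ comparators expressing this equality. A comparator hypothesis can be removed when its pointer bit is free nowhere else in the clause. Indeed, $\Gamma\vee\neg e^\tau_{a,i}$ gives $\Gamma\vee v_a^\tau\vee p_i$ and $\Gamma\vee\neg v_a^\tau\vee\neg p_i$. Eliminating $p_i$ twice and resolving gives $\Gamma$.

Along the chain, and for every ordered pair of distinct tuples, we obtain
$$[u=v^0]\wedge[w=v^h]\ \to\ R_h(u,w),\tag{5}$$
using superscripts at most $h$. For $h=1$, operation 4 and the comparator clauses give each clause of $T(u,w)$, and hence $R_1(u,w)$. For $h=h'+h''$, take (5) for $h'$ and $(u,z)$. Also take (5) for $h''$ and $(z,w)$, and raise its superscripts by $h'$. Together they give (5) with the additional hypothesis $[z=v^{h'}]$, which we remove.

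Combine (5) for $H$ with $\mathrm{NoPlan}(\Sigma)$, and remove the remaining comparators. Since $I$ and $F$ are conjunctions of literals, this gives the fact
$$\neg I(v^0)\vee\neg F(v^H).$$

Only now do we use anchored lines. From $c(0)=0$, setting the bits of $t_0$ one at a time gives $N(t_0)$ and $v(t_0)=v(0)$. Periodicity gives the counter at $t_0+H2^K$, and setting its remaining bits gives $v(t_0+H2^K)=v(H_m)$. The initial and goal literals yield the empty clause.

It remains to check the windows. Those of Lemma 3 lie between the times involved. In particular, the long moves in operation 4 stay in $[t_0,t_0+2^K]$, and those of the preceding paragraph stay in $[0,H_m]$. Every other move or shift is either by a multiple of $2^K$, as recorded by the superscripts, or by less than $2^{2m+1}$. Hence a fact whose derivation uses superscripts at most $h$, together with its auxiliary lines, has windows inside
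$$[\,t_0-W,\ t_0+h2^K+W\,],\qquad W\le m^{O(1)}2^{2m}.$$
We have $2^{3m}\le2^{K-2}\le t_0<2^{K-1}$. For large $m$ we have $W<2^{K-2}$, so all windows lie in $[0,H_m]$. □

## 5 From Symmetric Nogoods to G

**Theorem 2.** *For every model $\Sigma$, a refutation with shifts of size $S$, in any of the systems of Section 2.2, gives a* **G***-proof of $\mathrm{NoPlan}(\Sigma)$ of size polynomial in $S+|\Sigma|$. If $\Sigma$ is clausal, such a refutation of $\Sigma_m$ gives a* **G***-proof of $\mathrm{NoPlan}(\Sigma)$ of size polynomial in $S+|\Sigma|+m$. Both translations take polynomial time.*

*Proof.* We define a plan inside **G** and evaluate the refutation on it. All definitions use Lemma 2. The elementary properties of binary addition and comparison that we need have short extended Frege proofs.

For $h=h'+h''$, define a midpoint $z=z_h(u,w)$ bit by bit. The next bit is $0$ exactly when the bits chosen so far, followed by $0$, extend to a witness for $R_h(u,w)$. By induction over the bits, **G** proves that $R_h(u,w)$ implies $R_{h'}(u,z)\wedge R_{h''}(z,w)$.

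Let $\pi_1(u,w,\tau)$ be $u$ if $\tau=0$ and $w$ otherwise. Define
$$\pi_h(u,w,\tau)=\begin{cases}\pi_{h'}(u,z,\tau)&\text{if }\tau\le h',\\ \pi_{h''}(z,w,\tau-h')&\text{otherwise.}\end{cases}$$
Along the chain, **G** proves from $R_h(u,w)$ that $\pi_h(0)=u$, that $\pi_h(h)=w$, and that $T(\pi_h(\tau),\pi_h(\tau+1))$ holds for $\tau<h$. The induction step has three cases: $\tau<h'$, $\tau=h'$ and $\tau>h'$. The middle case uses the fact that the two halves meet in $z$.

Put $\pi(\tau)=\pi_H(u,w,\tau)$, and let $\Gamma$ be the antecedent of $\mathrm{NoPlan}(\Sigma)$. Translate an anchored line $C$ as $\Gamma\longrightarrow C[v(t):=\pi(t)]$. Translate a line with window $[a,b]$ as
$$\Gamma,\ \delta+(b-a)\le H\ \longrightarrow\ C[v(t):=\pi(\delta+t-a)],$$
where $\delta$ is a vector of free variables encoding a nonnegative integer.

The translated axioms follow from the properties of $\pi$. The premise and conclusion of a shift have the same translation. For an ordinary inference, consider a premise whose window starts at $a'$. In its translation substitute $\delta+a'-a$ for $\delta$, or the constant $a'$ if the conclusion is anchored. What remains is a substitution instance of the soundness of one inference, which has a short extended Frege proof [4]. The last line gives $\mathrm{NoPlan}(\Sigma)$, after setting $\delta=0$ if necessary.

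For a refutation of $\Sigma_m$, we extend $\pi$ to a plan of $\Sigma_m$. At time $t$, put $v=\pi(\lfloor t/2^K\rfloor)$ and $c=t\bmod2^K$, and define $y$ and $e$ by constraints 2 and 6. Define the functions $r_1,g_1,r_2,g_2,\dots$ in this order. The value $g_j(t)$ is given by constraint 3, and $r_j(0)=0$. For $t>0$, let $r_j(t)$ be the value loaded by constraint 4 at time $\lambda_j(t)$, the last time before $t$ whose $j$-th bit is $0$. This value involves only gates below $j$.

The latch constraints follow because $\lambda_j(t+1)$ equals $t$ if bit $j$ of $t$ is $0$, and equals $\lambda_j(t)$ otherwise. The other constraints follow from the definitions and the properties of $\pi$. We then translate the refutation as before. □

The proof also covers any further rule whose instances have short **G**-proofs, such as saturation.

**Corollary 1.** *For a clausal model $\Sigma$ without plans, the following quantities are polynomially related once $|\Sigma|$ is added to each:*

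- *the least size of a* **G***-proof of $\mathrm{NoPlan}(\Sigma)$;*
- *the least $m+S$ such that $\Sigma_m$ has a resolution refutation with shifts of size $S$;*
- *the same quantity for cutting planes.*

*Example 2.* For a CNF formula $\varphi$, let $\Sigma$ have $H=1$, $T=\varphi(v)$ and empty $I,F$. Pairs consisting of $m$ in unary and a resolution refutation of $\Sigma_m$ with shifts form a refutation system for $\varphi$ that is polynomially equivalent to **G**.

The clique–colouring formulas have short extended Frege refutations, but need cutting planes refutations of size $2^{n^{\Omega(1)}}$ [16]. For these formulas and a suitable polynomial $m$, the model $\Sigma_m$ has polynomial-size resolution refutations with shifts. Without shifts it needs size $2^{n^{\Omega(1)}}$ in cutting planes, even when the clock values are given and the contradiction lies in a single step. □

## 6 Symmetric Nogoods and Invariants

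A *separator at time $t$* is a set that contains every frame reachable from $I$ in $t$ steps, and no frame from which $F$ is reachable in exactly $H-t$ steps. An inductive invariant that excludes all plans gives a separator, whether or not it depends on time.

**Theorem 3.** *For every $L\in\mathrm{PSPACE}$ there are clausal models, computable in time $n^{O(1)}$, with the following properties.*

*(a) They have resolution refutations with shifts of size $n^{O(1)}$.*

*(b) There are a time $t_n$ and a map $\rho_n$ from $\{0,1\}^n$ to frames, each output bit being a constant or a literal, such that every separator at $t_n$ contains $\rho_n(x)$ exactly when $x\in L$.*

*The same holds for BNN planning problems, with cutting planes in (a) and states in (b). For PSPACE-complete $L$, the separators have no polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* Take a deterministic polynomial-space machine for $L$ that halts within $D-1$ steps, where $D=2^{n^{O(1)}}$ is a power of two. Halting configurations are fixed points, and a designated bit $\mathrm{acc}(z)$ of the final configuration $z$ gives the answer. We define a model $\Sigma$ that runs this machine twice.

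1. A frame consists of an input $x$, a counter $k$ modulo $D$, a configuration $z$ and a bit $o$.
2. Every step keeps $x$ and increments $k$.
3. If $k=D-1$, then $z'=\mathrm{start}(x)$ and $o'=\mathrm{acc}(z)$. Otherwise $z'$ is the successor of $z$, and $o'=o$.
4. Initially $k=D-1$, and $x$ is unconstrained.
5. The horizon is $2D$. The goal is $o=1$ and $\mathrm{acc}(z)=0$.

Machine steps are local, so this is a clausal model of polynomial size.

We give a Frege refutation with shifts. Let $E(t)$ say that $(x,k,z)$ agrees at times $t$ and $t+D$. Doubling gives $x(D)=x(0)$ and $k(D)=k(0)$, so steps $0$ and $D$ load the same configuration. This proves $E(1)$. Determinism gives $E(t)\to E(t+1)$. Doubling and chaining give $E(1)\to E(D)$ within the window $[1,2D]$. The argument of Lemma 3(b) gives $o(2D)=o(D+1)$. Therefore
$$o(2D)=\mathrm{acc}(z(D))=\mathrm{acc}(z(2D)),$$
which contradicts the goal. Theorems 2 and 1 now give (a) for $\Sigma_m$ with a polynomial $m$.

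Let $t_n=(D+1)2^K$. Let $\rho_n(x)$ consist of the frame $(x,0,\mathrm{start}(x),1)$, the clock values at $t_n$, and the resulting comparators. The clock values do not depend on $x$. If $x\in L$, this frame is reachable at time $t_n$. If $x\notin L$, the run from this frame rejects while $o=1$, and so reaches the goal. This proves (b). Lemma 1 gives the statement for BNNs. □

## 7 Certifying Symmetric Nogoods

We now consider explicitly written formulas. In this section, the *length* of a constraint is one plus its number of variables, and lengths of formulas and proofs are sums of these. Formulas include their variable bounds. The notation $\tilde O$ hides polylogarithmic factors.

VeriPB [2] maintains *core* and *derived* constraints. We use only the following of its rules, in the formulation of [11].

- Cutting planes steps, proofs by contradiction, and definitions of fresh variables add derived constraints. The last two are special cases of the redundance rule.
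- Derived constraints can be moved to the core or deleted. When none remain, a linear function $f$ can be chosen as the order.
- The *dominance rule* adds $C$, given a substitution $\omega$ and cutting planes derivations, from the current constraints and $\neg C$, of $f|_\omega<f$ and of all core constraints under $\omega$.

As usual, constraints unchanged by a substitution need no derivation.

Let $\Phi\subseteq\Psi$ be sets of constraints. Let $\omega_1,\dots,\omega_r$, with $r\ge1$, map the variables of $\Psi$ to literals or constants. Assume that each $\omega_i$ sends every member of $\Phi$ either to a member of $\Phi$ or to a constraint that is always true. Generators of a symmetry group, as used in [5], are an example.

A *refutation with symmetric learning* is a list $C_1,\dots,C_s$, followed by a cutting planes refutation of $\Psi\cup\{C_1,\dots,C_s\}$. Each $C_j$ is of one of two kinds.

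- A *symmetric* line is $C_k|_{\omega_i}$ for some $k<j$. It is charged the length of $C_k$.
- An *ordinary* line comes with a cutting planes refutation of $\Phi\cup\{C_1,\dots,C_{j-1},\neg C_j\}$.

**Theorem 4.** *If $\Psi$ has length $N$ and has a refutation with symmetric learning of length $S$, then it has a VeriPB refutation of length $\tilde O(S+rN)$ with one dominance step.*

*Proof.* The first line violated by a solution of $\Phi$ must be symmetric. Applying its substitution gives a solution that violates an earlier line. We express this descent in a single dominance step. Throughout, disjunctions are defined by balanced trees of binary gates, and sums are formed in balanced order.

Define a fresh copy $y$ of the variables, and derive $\Psi(y)$. With $a_0=1$, introduce the definitions
$$\ell_j\leftrightarrow C_j(y),\qquad a_j\leftrightarrow a_{j-1}\wedge\ell_j.\tag{6}$$
The final part of the given refutation proves $\neg a_s$ by contradiction. Move $\Phi(y)$, (6) and $\neg a_s$ to the core. Delete all derived constraints, and choose the order $f=\sum_{j=1}^s a_j$.

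Derive all clauses $a_{j+2^b}\to a_j$. Any implication $a_j\to\ell_k$ with $k\le j$ then costs $O(\log s)$ steps.

Define $\varphi_j\leftrightarrow a_{j-1}\wedge\neg a_j$. Summing the equations $\varphi_j=a_{j-1}-a_j$ gives $\sum_j\varphi_j=1$. For an ordinary line, replaying its justification proves $\neg\varphi_j$. Let $\lambda_i$ be the disjunction of the $\varphi_j$ over the symmetric lines that use $\omega_i$. We derive $\sum_i\lambda_i=1$.

For each variable $x$, reading $\omega_i(x)$ on the copy $y$, define
$$y'_x=\bigvee_i\big(\lambda_i\wedge\omega_i(x)\big),\qquad y''_x=\bigvee_i\big(\lambda_i\wedge\neg\omega_i(x)\big).$$
Summation gives $y'_x+y''_x\le1$, and hence $\lambda_i\to y'_x=\omega_i(x)$ for every $i$.

For $C\in\Phi$, assume $\neg C(y')$. Adding $C|_{\omega_i}(y)$ and suitable multiples of these implications, and then dividing, gives $\neg\lambda_i$. Doing this for every $i$ is a contradiction. We thus derive $\Phi(y')$ in length $\tilde O(rN)$.

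Define $\ell',a'$ from $y'$ as in (6). We derive $a'_{j-1}\to a_j$ for $j=1,\dots,s$ in order. Assume $a'_{j-1}$ and $\neg a_j$. Then $a_{j-1}$ holds, by definition if $j=1$ and by the preceding implication otherwise. So $\varphi_j$ holds. Therefore $C_j$ is a symmetric line $C_k|_{\omega_i}$, and $\lambda_i$ holds. From $a'_{j-1}$ we get $C_k(y')$, hence $C_j(y)$, and hence $a_j$. This is a contradiction. The total cost is $\tilde O(S)$.

Since $a_s=0$, we obtain $a'_s=0$. Summing the implications gives
$$\sum_{j=1}^s a_j\ \ge\ 1+\sum_{j=1}^s a'_j.$$
The substitution $(y,\ell,a)\mapsto(y',\ell',a')$ leaves the input formula unchanged. We have derived all other core constraints under it, as well as the strict decrease of $f$. The dominance rule adds $0\ge1$. □

In this construction the bit lengths of coefficients grow only by an additive $O(\log(S+rN))$.

**Corollary 2.** *If an unrolling of length $N$ has a cutting planes refutation with shifts of length $S$, then it has a VeriPB refutation of length $\tilde O(S+N)$.*

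*Proof.* Introduce markers $A_t,B_t$ for $0\le t\le H$, all defined to be $1$. Derive the set $\Phi$ consisting of
$$A_t\to A_{t+1},\qquad B_{t+1}\to B_t,\qquad A_t\wedge B_{t+1}\to T(v(t),v(t+1)),$$
with big-$M$ coefficients. Let $\Psi$ consist of $\Phi$, the unrolling and the marker values.

The substitutions shift all indices by $\pm2^b$ for $2^b\le H$. Indices below $0$ receive $(A,B,v)=(0,1,0)$, and indices above $H$ receive $(1,0,0)$. Each member of $\Phi$ is then sent into $\Phi$ or becomes trivially true.

Replace a line $C$ with window $[l,u]$ by $A_l\wedge B_u\to C$. A shift becomes $O(\log H+1)$ symmetric lines. Derive in advance the implications between markers at distances $2^b$. The markers of a conclusion then imply those of its premises in logarithmically many steps, so other unanchored inferences become ordinary lines. The anchored lines form the final refutation. The construction of Theorem 4 now applies, with $r=O(\log H+1)$. □

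## 8 Related Work, Conclusions and Future Work

Time shifts of nogoods are due to Shtrichman [20] and, for pseudo-Boolean reasoning, to Say et al. [19]; see also [10]. Symmetry rules for explicit formulas go back to Krishnamurthy [14] and are studied in [23, 9]. We know of no earlier characterization of the shift rule for horizons in binary. Because of the padding, Theorem 1 is an effective simulation in the sense of Pitassi and Santhanam [15].

The closest results concern other succinct forms of reasoning. Skelley [21] showed that reasoning with Boolean programs is equivalent to **G**. Implicit resolution [12] and VeriPB with linear orders are equivalent to $\mathbf G_1$ [17, 8, 11]. Our refutations can be viewed as succinct resolution proofs of a formula that is itself succinct, and they reach all of **G** with shifting as the only additional rule. Doubling and the compression of repeated subformulas come from [18, 22], and doubling is used for model checking in [1].

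Certificates for unsolvable or cost-bounded planning tasks are commonly built on invariants [7, 6]. Theorem 3 shows that, unless PSPACE ⊆ P/poly, no format containing an invariant as a circuit can capture symmetric nogoods with overhead polynomial in $\log H$. For explicit formulas, Bogaerts et al. [2] asked whether the existing rules of VeriPB can support symmetric learning. The use of dominance to carry out a descent computed by a circuit is due to Kołodziejczyk and Thapen [11]. Theorem 4 applies it to the lines of a refutation and obtains a nearly linear bound.

Several questions remain. We do not claim that shifts reach **G** without the clock, and in Lemma 1 the dynamics reside in the global constraints. It would be interesting to know how much of this strength is available on trained networks. Theorem 4 works on a completed refutation, and it would be useful to extend it to proofs logged during search and to optimization.
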